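# Upside-Down Reinforcement Learning Can Unlearn Its Commands With Arbitrarily Large Finite Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic Upside-Down Reinforcement Learning (eUDRL) repeatedly fits a command-conditioned policy to a batch of its own episodes. Its convergence theory takes this batch to be infinite. Here we ask what a large but finite batch of $B$ episodes does in the long run. We show that the sampling error has a direction, which can lead away from obedience.

For environments whose last transition is the only random one, we identify the limit of eUDRL on the time scale of $B$ iterations. It is a diffusion among the fixed points of the exact recursion. Its drift is natural gradient *descent* on $\log\det(T(2I-T))$, where $T$ is the symmetrized matrix of outcome probabilities given commands. The determinant is a supermartingale, and with two goals so is the success probability. On an open set of one-step environments, the exact recursion settles at about 90% success, while every sufficiently large batch leads to about 0.1% success with probability above 0.999. Finally, for arbitrary dynamics and horizon with $K$ goals, a single die-rolling action forces the mean squared advantage over chance, averaged over about $B/\sqrt K$ iterations, down to $O(K^{-1/2})$. All environments are finite and all policies are tabular.

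**Keywords:** upside-down reinforcement learning, goal-conditioned supervised learning, finite batches, diffusion limits

## 1 Introduction

Upside-Down RL [15, 17] and Goal-Conditioned Supervised Learning (GCSL) [8] treat whatever an agent achieved as what it was asked to achieve. Štrupl et al. [18] rewrote the episodic version, eUDRL, as a recursion through an "average" policy, and showed that it can miss the optimum in stochastic environments. Related failures appear in [7, 13]. In the other direction, [19] proves stability results near deterministic kernels. These analyses of the iteration use exact distributions. The finite-sample guarantees of [1] concern a single offline fit.

The experiment in [18] does use a finite batch, and its curves only fluctuate around the exact values. Is this typical? We show that it relies on that example having as many actions as goals. With more actions, the exact recursion can have a continuum of fixed points, along which sampling errors accumulate. One might expect the accumulation to be unbiased, as it is when a discrete distribution is repeatedly refitted to its own samples [16]. In eUDRL it is biased, and the bias can grow linearly with the number of goals.

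Noise-induced motion along a manifold of equilibria is a known phenomenon. A general theory is due to Katzenberger [9], with explicit formulas in [12] and applications to evolution [3] and stochastic gradient descent [11]. We borrow this viewpoint and the perturbed test function method [10]. The closed form of the eUDRL limit, its monotone quantities, and the bound for general environments are new to our knowledge.

## 2 Background: eUDRL With a Finite Batch

We use the command extension of [18]. A finite MDP is equipped with a goal map $\rho$ from states to a set of $K\ge2$ goals. Every episode starts in a state $s_0$ with a command $(N,g)$. The goal $g$ is drawn from a strictly positive distribution $\mu$, and the remaining horizon drops by one at each step. The *outcome* of an episode is the value of $\rho$ at its last state. The goal-reaching objective $J(\pi)$ is the probability that the outcome is the commanded goal.

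**The algorithm.** Let $\pi_0$ have full support. In iteration $n$ we draw $B$ independent episodes under $\pi_n$. Among all their segments that start in $s$, have length $h$ and end in $\rho^{-1}(g)$, the fraction with first action $a$ is $\pi_{n+1}(a\mid s,h,g)$. Entries without data may be kept or reset to uniform; our results hold under both conventions. *Exact* eUDRL, the recursion of [18], uses probabilities in place of frequencies.

**Definition 1.** An environment has *terminal noise* if each state can be occupied at only one time step and the first $N-1$ transitions are deterministic. A *move* $a$ is a reachable state at time $N-1$ together with an action. Its outcome distribution is $p_a\in\mathbb R^K$. The *average policy* $m_n$ is the distribution of the move made in an episode under $\pi_n$.

For $N=1$, moves are actions and $m_n$ is the average policy of [18]. We assume terminal noise everywhere except in Theorem 3.

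## 3 Finite-Batch Recursion Rewrite

Let $B_{ag}$ count the episodes in the batch with move $a$ and outcome $g$, and let $B_g=\sum_aB_{ag}$.

**Lemma 1.** *Given the past, $(B_{ag})$ is multinomial with probabilities $m_n(a)p_a(g)$. If all $B_g>0$, then*
$$m_{n+1}(a)=\sum_g\mu_g\frac{B_{ag}}{B_g},\qquad J(\pi_{n+1})=\sum_{a,g}\mu_g\,p_a(g)\frac{B_{ag}}{B_g}.\tag{3.1}$$
*Exact eUDRL obeys (3.1) with $m_n(a)p_a(g)$ in place of $B_{ag}$. It therefore iterates the map*
$$F(m)_a=m_a\sum_gp_a(g)\frac{\mu_g}{q_g},\qquad q=\sum_am_ap_a.\tag{3.2}$$

The map $F$ is the classical EM update for mixture weights [4, 5], and (3.1) is a variant of stochastic EM [2]. A continuous-time analogue appears in ecology [14]. Every point of the polytope
$$\mathcal P=\Big\{m\ge0:\ \sum_am_ap_a=\mu\Big\}$$
is fixed by $F$. Learning thus stops once outcomes have the same *distribution* as commands, whether or not they agree in individual episodes.

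**Assumption 1.** $\mu$ is a convex combination of the vectors $p_a$, but not of fewer than $K$ of them.

If the $p_a$ span $\mathbb R^K$, this holds for almost every $\mu$ in their convex hull.

Let $V$ be the matrix with columns $v_a=(p_a(g)/\sqrt{\mu_g})_g$, let $M=\operatorname{diag}(m)$, and put
$$T(m)=VMV^\top,\qquad \Delta(m)=\det\big(T(2I-T)\big),\qquad \mathcal J(m)=\sum_am_a|p_a|^2 .$$
At $m\in\mathcal P$, the exactly fitted policy answers command $g$ with outcome $g'$ with probability $\sum_am_ap_a(g)p_a(g')/\mu_g$. This stochastic matrix is similar to $T$. It is the identity for an agent that always succeeds, and it has rank one if commands have no effect. We therefore read $\Delta\in[0,1]$ as a measure of obedience.

**Lemma 2.** *Under Assumption 1:*

*(a) On $\mathcal P$, the eigenvalues of $T$ lie in $(0,1]$. The vertices of $\mathcal P$ are its points with exactly $K$ positive coordinates.*

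*(b) The iterates $F^n(m_0)$ converge to a strictly positive $m_\infty\in\mathcal P$, and the objective of exact eUDRL converges to $\mathcal J(m_\infty)$. For every $w\in\mathcal P$, $\mathrm{KL}(w\|m_\infty)\le\mathrm{KL}(w\|m_0)$.*

The convergence in (b) is classical [5]. Appendix A proves both lemmas.

## 4 eUDRL Unlearning in Stochastic Environments

We first describe the mechanism. Suppose some move $c$ rolls a die whose outcome distribution is $\mu$. By (3.2), its weight is multiplied by
$$\sum_g\frac{\mu_g^2}{q_g}=1+\sum_g\frac{(q_g-\mu_g)^2}{q_g}.$$
So a mismatch between outcomes and commands favors the die, whatever its sign. Exact eUDRL removes the mismatch geometrically fast. A finite batch recreates it in every iteration, giving a gain of order $1/B$. After about $B$ iterations these gains add up to a change of order one.

To state the general form of this effect, let
$$A(m)=M-MV^\top T^{-1}VM .$$
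This is the inverse of the Fisher metric $\sum_a dm_a^2/m_a$ restricted to $\mathcal P$. Thus $A\nabla$ is the natural gradient on $\mathcal P$.

**Theorem 1** (large-batch limit). *Assume terminal noise and Assumption 1. The equation*
$$dZ_t=-\tfrac12A(Z_t)\,\nabla\log\Delta(Z_t)\,dt+A(Z_t)^{1/2}\,dW_t,\qquad Z_0=m_\infty,\tag{4.1}$$
*with $W$ a standard Brownian motion, has a $\mathcal P$-valued weak solution, unique in law. As $B\to\infty$, the process $\big(m_{\lfloor tB\rfloor},J(\pi_{\lfloor tB\rfloor})\big)$ converges in law to $\big(Z_t,\mathcal J(Z_t)\big)$ on every compact subinterval of $(0,\infty)$.*

The batch size does not appear in (4.1). A larger batch only slows the process down.

**Theorem 2** (loss of obedience). *In the setting of Theorem 1:*

*(a) $Z$ is absorbed at a vertex $Z_\infty$ of $\mathcal P$ in finite expected time. Exactly $K$ moves survive.*

*(b) $\Delta(Z_t)$ is a supermartingale. Hence, for every $\ell>0$,*
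$$\mathbb P\Big(\sup_t\Delta(Z_t)\ge\ell\Big)\le\Delta(m_\infty)/\ell .$$
*Moreover, $\mathbb E\,\Delta(Z_\infty)<\Delta(m_\infty)$ unless $T$ is constant on $\mathcal P$.*

*(c) If $K=2$, then $\mathcal J(Z_t)$ is a supermartingale. If in addition three of the $p_a$ are distinct, then $\mathbb E\,\mathcal J(Z_\infty)<\mathcal J(m_\infty)$.*

The proofs are in Appendices B and C. Since $\Delta$ is a product of $K$ factors, the bound in (b) can be exponentially small in $K$.

We have no analogue of (4.1) for general dynamics, but the effect of a die can still be bounded. Let $\mu$ be uniform, and suppose $s_0$ is never re-entered. Call an action $c$ at $s_0$ a *die* if:

- after $c$, the outcome is uniform whatever the later actions are;
- the states it leads to at times $1,\dots,N-1$ cannot be reached after any other first action.

Let $x_0>0$ be the probability that an episode under $\pi_0$ starts with $c$. Write
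$$j_n=\frac{KJ(\pi_n)-1}{K-1}$$
for the advantage over chance. It is $1$ for a perfect agent and $0$ for one that ignores its command.

**Theorem 3** (arbitrary dynamics and horizon). *In every finite environment with a die, for every $t>0$,*
$$\limsup_{B\to\infty}\ \frac1{\lfloor tB\rfloor}\sum_{n=1}^{\lfloor tB\rfloor}\mathbb E\,j_n^2\ \le\ \frac1{x_0^2}\Big(2t+\frac4{(K-1)\,t}\Big).$$
*For $t=(K-1)^{-1/2}$ the right side is $6/(x_0^2\sqrt{K-1})$.*

*In contrast, suppose that the rest of the environment is deterministic and that outcomes under $\pi_0$ are uniform. Then exact eUDRL has $j_n=1-x_0$ for all $n\ge1$.*

The proof is in Appendix D.

## 5 Demonstration

Take $N=1$ and uniform $\mu$. For each goal $g$ there is an action that produces $g$ with probability $\kappa\in(0,1]$, and a uniform outcome otherwise. For $K=2$ and $\kappa=2\alpha-1$ this is the example of [18]. Its polytope $\mathcal P$ is a single point, which explains why no drift is seen there.

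Now add a fair die. Let $\pi_0$ choose the die with probability $x_0\in(0,1)$ and the other actions equally often. For rational $x_0$, this amounts to a uniform policy over repeated copies of the actions. Parametrize $\mathcal P$ by the weight $x$ of the die. Then
$$\Delta(x)=\big(\lambda(2-\lambda)\big)^{K-1},\qquad \mathcal J(x)=\frac{1+(K-1)\lambda}{K},\qquad\lambda=\kappa^2(1-x).\tag{5.1}$$
An exactly fair die violates Assumption 1, but generic perturbations satisfy it.

**Corollary 1.** *For every $\varepsilon>0$, the following holds on an open dense subset of a neighborhood of this kernel. The objective of exact eUDRL converges to within $\varepsilon$ of $\mathcal J(x_0)$, whereas for all large $t$,*
$$\liminf_{B\to\infty}\mathbb P\Big(J(\pi_{\lfloor tB\rfloor})<\frac1K+\varepsilon\Big)\ge P_K-\varepsilon,$$
*where*
$$P_K=\frac{\int_0^{x_0}\Delta(x)\,dx}{\int_0^1\Delta(x)\,dx}\ \ge\ 1-(1-x_0^2)^{K-1}.$$

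The proof is in Appendix E. If sampling errors accumulated without bias, the die would take over with probability $x_0$.

Consider $\kappa=1$, where every command can be fulfilled with certainty. As the perturbation vanishes, the coefficients of (4.1) tend to those of
$$dx=(K-1)\frac{x^2}{1+x}\,dt+\sqrt{x(1-x)}\,dW .$$

- With two goals and a uniform start over the three actions, $P_2=13/27$, against the unbiased value $1/3$.
- With $K=1000$ and $x_0=0.1$, exact eUDRL settles at $J\approx0.9$. Here $P_K>0.9999$, so a large finite batch almost certainly leads to $J\approx0.001$.

## 6 Conclusion

For eUDRL, the behavior of the exact recursion need not predict the long-run behavior with large batches. Under terminal noise, the exact recursion determines where the agent first settles. Equation (4.1) determines where it goes afterwards, and the obedience $\Delta$ cannot increase in expectation along the way. This failure is distinct from the bias found in [18], since it can reduce a nearly optimal agent to chance. Theorem 3 shows that it occurs beyond terminal noise.

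Our results are asymptotic in $B$ and concern the on-policy algorithm of [18]. They do not cover replay buffers, forced exploration or function approximation. For $K\ge3$ we do not claim that $\mathcal J$ itself is always a supermartingale. Finding the limiting diffusion when every transition is random remains open.

## References

[1] D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS, 2022.

[2] G. Celeux, J. Diebolt. The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly* 2, 1985.

[3] G. W. A. Constable, T. Rogers, A. J. McKane, C. E. Tarnita. Demographic noise can reverse the direction of deterministic selection. *PNAS* 113, 2016.

[4] T. M. Cover. An algorithm for maximizing expected log investment return. *IEEE Trans. Inform. Theory* 30, 1984.

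[5] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 1984.

[6] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[7] B. Eysenbach, S. Udatha, S. Levine, R. Salakhutdinov. Imitating past successes can be very suboptimal. NeurIPS, 2022.

[8] D. Ghosh et al. Learning to reach goals via iterated supervised learning. arXiv:1912.06088, 2019.

[9] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.

[10] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[11] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[12] T. L. Parsons, T. Rogers. Dimension reduction for stochastic dynamical systems forced onto a manifold by large drift. arXiv:1510.07031.

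[13] K. Paster, S. McIlraith, J. Ba. You can't count on luck: why decision transformers and RvS fail in stochastic environments. NeurIPS, 2022.

[14] A. Posfai, T. Taillefumier, N. S. Wingreen. Metabolic trade-offs promote diversity in a model ecosystem. *Phys. Rev. Lett.* 118, 2017.

[15] J. Schmidhuber. Reinforcement learning upside down: don't predict rewards – just map them to actions. 2019.

[16] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[17] R. K. Srivastava, P. Shyam, F. Mutz, W. Jaśkowski, J. Schmidhuber. Training agents using upside-down reinforcement learning. 2019.

[18] M. Štrupl, F. Faccio, D. R. Ashley, J. Schmidhuber, R. K. Srivastava. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. arXiv:2205.06595, 2022.

[19] M. Štrupl, O. Szehr, F. Faccio, D. R. Ashley, R. K. Srivastava, J. Schmidhuber. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.

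## A The Recursion and Its Fixed Points

**Proof of Lemma 1.** The episodes are independent, and given its move $a$ an episode has outcome law $p_a$. This gives the multinomial law.

Fix $g$ with $B_g>0$. If the state $s$ belongs to time $t$, the entry $(s,N-t,g)$ is fitted to exactly those episodes that pass through $s$ and have outcome $g$. We claim that, under $\pi_{n+1}$ and command $g$, each state at a time $t<N$ is visited with probability equal to its frequency among the $B_g$ episodes.

This holds at $t=0$. If it holds at time $t$, multiplying by the fitted policy gives the same statement for state-action pairs. For $t<N-1$, determinism then gives it for states at time $t+1$.

At $t=N-1$ we find that move $a$ has probability $B_{ag}/B_g$, which proves (3.1). The same argument applies to probabilities in place of frequencies. ∎

**Proof of Lemma 2.** (a) Let $m\in\mathcal P$ have support $\mathcal I$. The vectors $p_a$, $a\in\mathcal I$, span $\mathbb R^K$. Otherwise Carathéodory's theorem for cones would express $\mu$ as a nonnegative, hence convex, combination of fewer than $K$ of them.

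So $T$ is positive definite, and the face of $\mathcal P$ with $m$ in its relative interior has dimension $|\mathcal I|-K$. The eigenvalues of $T$ are at most one because $T$ is similar to a stochastic matrix. Also, $\mathcal P$ contains a strictly positive point: give small weights to the moves outside $\mathcal I$ and compensate within $\mathcal I$.

(b) Put $y(m)=Vm-\sqrt\mu$, so that $y_g=(q_g-\mu_g)/\sqrt{\mu_g}$. Then (3.2) reads
$$F(m)=m+MV^\top h,\qquad h_g=-y_g\mu_g/q_g=-y_g+O(|y|^2).\tag{A.1}$$
Hence $y(F(m))=(I-T)y+O(|y|^2)$. By compactness, a distribution $m$ with small $|y|$ is close to $\mathcal P$. So by (a) there are $r_0,\gamma,C>0$ such that $|y(m)|\le r_0$ implies
$$q\ge\mu/2,\quad\|I-T\|\le1-\gamma,\quad|y(F(m))|\le(1-\gamma)|y|,\quad|F(m)-m|\le C|y|.\tag{A.2}$$

For $w\in\mathcal P$ and strictly positive $m$, Jensen's inequality gives
$$\mathrm{KL}(w\|m)-\mathrm{KL}(w\|F(m))=\sum_aw_a\log\sum_gp_a(g)\frac{\mu_g}{q_g}\ \ge\ \mathrm{KL}(\mu\|q).$$
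Summing along the exact iterates shows that $q\to\mu$. By (A.2), the iterates then converge geometrically to some $m_\infty\in\mathcal P$. The KL inequality passes to the limit, and choosing $w>0$ shows that $m_\infty>0$. Finally, the exact objective $\sum_{a,g}\mu_gm_ap_a(g)^2/q_g$ tends to $\mathcal J(m_\infty)$. ∎

## B The Large-Batch Limit

We prove Theorem 1. Write $U=\log\Delta$ and $b=-\frac12A\nabla U$, and let
$$\mathcal Lf=b\cdot\nabla f+\tfrac12\operatorname{tr}(A\nabla^2f).$$
The coefficients are smooth near $\mathcal P$. Since $T$ is linear in $m$,
$$\partial_aU=v_a^\top\big(T^{-1}-(2I-T)^{-1}\big)v_a=2\,v_a^\top(T^{-1}-I)(2I-T)^{-1}v_a.\tag{B.1}$$
Set $\beta=B^{-2/5}$, so that $1/B\le\beta^2$ and $\beta^3=o(1/B)$. Implied constants do not depend on $B$, on $n$ or on the realization.

**Step 1: truncating the noise.** Given the current average policy $m$, let
$$f_g(a)=m_ap_a(g)/q_g,\qquad \hat f_g(a)=B_{ag}/B_g.$$
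Let $\mathcal E$ be the event that $|B_g-Bq_g|\le B\beta$ and $|\hat f_g-f_g|\le\beta$ for all $g$. While $q$ is bounded below, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)=O(e^{-cB^{1/5}})$ for some $c>0$. Define
$$\xi=\mathbf 1_{\mathcal E}\sum_g\mu_g(\hat f_g-f_g),\qquad|\xi|\le\beta .$$
We study the chain $m_{n+1}=F(m_n)+\xi$. By Lemma 1 it agrees with eUDRL until $\mathcal E$ first fails. Step 2 shows that $q$ stays bounded below along this chain. Hence the two agree for $B^2$ iterations with probability tending to one.

Given positive totals $B_g$, the $\hat f_g$ are independent, with means $f_g$ and covariances $(\operatorname{diag}f_g-f_gf_g^\top)/B_g$. So whenever $y(m)=O(\beta)$,
$$\mathbb E\,\xi=O(\beta^3),\qquad\mathbb E\,\xi\xi^\top=\Gamma/B+O(\beta^3),\qquad\Gamma=M-MV^\top VM.\tag{B.2}$$

**Step 2: approaching $\mathcal P$.** Fix $k$ with $|y(F^k(m_0))|<r_0/2$. Since $|\xi|\le\beta$, we have $m_i\to F^i(m_0)$ for $i\le k$ as $B\to\infty$, uniformly over realizations. For $n\ge k$ and large $B$, (A.2) gives inductively $|y_n|\le r_0$ and
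$$|y_{n+1}|\le(1-\gamma)|y_n|+O(\beta),\qquad|m_{n+1}-m_n|\le C|y_n|+\beta .$$
Let $n_B=\lceil\log^2B\rceil$. It follows that $y_n=O(\beta)$ for all $n\ge n_B$, and that
$$|m_{n_B}-m_k|=O(|y_k|+n_B\beta).$$
Letting $B\to\infty$ and then $k\to\infty$ gives $m_{n_B}\to m_\infty$.

From now on $n\ge n_B$. Unprimed quantities refer to iteration $n$, primed ones to iteration $n+1$, and expectations are conditional on the past. With $\delta=m'-m$, equation (A.1) gives
$$\delta=-MV^\top y+\xi+O(\beta^2),\qquad y'=(I-T)y+V\xi+O(\beta^2).\tag{B.3}$$

**Step 3: the slow variable.** Define
$$\eta=T^{-1}y,\qquad\Psi=m-MV^\top\eta,\qquad Q=I-MV^\top T^{-1}V.$$
Then $V\Psi=\sqrt\mu$. The matrix $Q$ is the identity on $\ker V$, and it satisfies $QMV^\top=0$ and $QM=A$. We have
$$\Psi'-\Psi=\delta-MV^\top(\eta'-\eta)-\operatorname{diag}(\delta)V^\top\eta' .$$
The left side lies in $\ker V$, and $Q\delta=Q\xi$ by (A.1). Applying $Q$ therefore gives the exact identity
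$$\Psi'-\Psi=Q\xi-Q\operatorname{diag}(\delta)V^\top\eta'.\tag{B.4}$$

Now $\eta'=T^{-1}y'+O(\beta^2)$ and $V\Gamma=(I-T)VM$. With (B.2) and (B.3), this yields
$$\mathbb E\big[\delta_a\,v_a^\top\eta'\big]=m_a\,v_a^\top(T^{-1}-I)\big(I/B-yy^\top\big)v_a+O(\beta^3).$$
For a $K\times K$ matrix $Y$, let $\Lambda_m(Y)$ be $A$ applied to the vector $\big(v_a^\top(T^{-1}-I)Yv_a\big)_a$. Then
$$\mathbb E[\Psi'-\Psi]=\Lambda_m(yy^\top-I/B)+O(\beta^3).$$
Put $S=(I-T)(2I-T)^{-1}$ and $Y=yy^\top-S/B$, so that $Y=O(\beta^2)$. Since $I-S=(2I-T)^{-1}$, equation (B.1) gives
$$\mathbb E[\Psi'-\Psi]=b(m)/B+\Lambda_m(Y)+O(\beta^3).\tag{B.5}$$

**Step 4: removing the fast term.** We have $V\Gamma V^\top=T(I-T)=S-(I-T)S(I-T)$ and $S'-S=O(\beta)$. So (B.2) and (B.3) give
$$\mathbb E\,Y'=(I-T)Y(I-T)+O(\beta^3).$$
Define
$$H_m(Y)=\sum_{i\ge0}\Lambda_m\big((I-T)^iY(I-T)^i\big).$$
The series converges by (A.2). It is $\Lambda_m$ composed with the inverse of the linear map $Y\mapsto Y-(I-T)Y(I-T)$, so it is smooth in $m$. Consequently
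$$\mathbb E[H_{m'}(Y')]-H_m(Y)=-\Lambda_m(Y)+O(\beta^3).$$

Let $X=\Psi+H_m(Y)$. Then $X=m+O(\beta)$, and $X'-X=Q\xi+O(\beta^2)$ by (B.4). Using (B.5) and $Q\Gamma Q^\top=A$, we obtain
$$\mathbb E[X'-X]=\frac{b(m)}B+O(\beta^3),\qquad\mathbb E\big[(X'-X)(X'-X)^\top\big]=\frac{A(m)}B+O(\beta^3).\tag{B.6}$$

**Step 5: limit points.** By (B.6), $X$ is the sum of a predictable process with steps $O(1/B)$ and a martingale with steps $O(\beta)$ and conditional variances $O(1/B)$. By Aldous's criterion, the processes $t\mapsto X_{n_B+\lfloor tB\rfloor}$ are tight. Their limit points are continuous, take values in $\mathcal P$ and start at $m_\infty$.

For smooth $f$, Taylor's formula and (B.6) give
$$\mathbb E[f(X')-f(X)]=\mathcal Lf(m)/B+O(\beta^3).$$
The errors sum to $o(1)$ over $O(B)$ iterations. Thus every limit point solves the martingale problem for $\mathcal L$, and so is a weak solution of (4.1).

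**Step 6: uniqueness.** Let $m\in\mathcal P$ have support $\mathcal I$. Then $A=M^{1/2}(I-R)M^{1/2}$, where $R$ is the orthogonal projection onto the $K$-dimensional range of $M^{1/2}V^\top$. Therefore
$$\operatorname{range}A=\{u\in\mathbb R^{\mathcal I}:Vu=0\},\qquad\sum_{a\in\mathcal I}A_{aa}/m_a=|\mathcal I|-K.\tag{B.7}$$

Row $a$ of $A$ is $O(m_a)$, so $|b_a|\le C'm_a$ for some constant $C'$. For any $\mathcal P$-valued solution, $e^{-C't}Z_t(a)$ is then a nonnegative supermartingale. A coordinate that reaches zero thus stays there, and a solution never leaves a closed face it has entered.

By (B.7), $\mathcal L$ is a smooth, locally uniformly elliptic operator on the relative interior of each face. By localization [6, Section 4.6], the law of a solution is determined until it leaves any compact subset of that interior. By continuity, it is determined up to and including the time it enters a smaller face. Solutions at a vertex are constant. Conditioning at the entry time and inducting on the dimension of the face proves uniqueness.

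So $X_{n_B+\lfloor tB\rfloor}$ and $m_{n_B+\lfloor tB\rfloor}$ converge in law to $Z$. On $\mathcal E$, equation (3.1) gives $J(\pi_{n+1})=\mathcal J(m_n)+O(\beta)$. Since $n_B=o(B)$ and $Z$ is continuous, Theorem 1 follows. ∎

## C Loss of Obedience

We prove Theorem 2.

(a) Let $E(m)=-\sum_am_a\log m_a$. Consider the relative interior of a face that is not a vertex. There (B.7) gives
$$\mathcal LE\le-\tfrac12-\tfrac12\nabla U^\top A\nabla E,$$
where $E$ is differentiated only in the positive coordinates. For $\varphi=1-e^{-\theta E}$ with $\theta>0$, completing the square gives
$$\mathcal L\varphi=\theta e^{-\theta E}\Big(\mathcal LE-\frac\theta2\nabla E^\top A\nabla E\Big)\le\theta e^{-\theta E}\Big(-\frac12+\frac{\nabla U^\top A\nabla U}{8\theta}\Big).$$
Both $E$ and $\nabla U^\top A\nabla U$ are bounded on $\mathcal P$. So for large $\theta$ we have $\mathcal L\varphi\le-c$ with $c>0$.

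Since $0\le\varphi\le1$, Dynkin's formula on compact subsets bounds the expected time spent in this relative interior by $1/c$. Each exit lowers the dimension, which proves (a).

(b) Since $\Delta=e^U$, we have $\nabla^2\Delta=\Delta\,(\nabla^2U+\nabla U\nabla U^\top)$. The drift in (4.1) cancels the contribution of the second term exactly, leaving
$$\mathcal L\Delta=\tfrac12\Delta\operatorname{tr}(A\nabla^2U).$$
For a direction $u$, write $T_u=V\operatorname{diag}(u)V^\top$. Then
$$u^\top\nabla^2U\,u=-\big\|T^{-1/2}T_uT^{-1/2}\big\|_F^2-\big\|(2I-T)^{-1/2}T_u(2I-T)^{-1/2}\big\|_F^2\le0 .$$
So $\mathcal L\Delta\le0$, and the tail bound is the maximal inequality for nonnegative supermartingales.

If $T$ is not constant on $\mathcal P$, some $u\in\ker V$ has $T_u\ne0$. Since $m_\infty>0$, this $u$ lies in the range of $A(m_\infty)$. Hence $\mathcal L\Delta<0$ near $m_\infty$, and the expectation strictly decreases.

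(c) Write $p_a=(r_a,1-r_a)$, and let $r^2$ be the vector with entries $r_a^2$. Since $AV^\top=0$, the matrix $A$ annihilates every vector whose entries are an affine function of $r_a$.

The vector $v_a$ is affine in $r_a$, with slope $e=(\mu_1^{-1/2},-\mu_2^{-1/2})$. Up to affine terms, therefore, $\nabla\mathcal J=2r^2$ and $\nabla U=\omega r^2$, where
$$\omega=e^\top\big(T^{-1}-(2I-T)^{-1}\big)e\ge0 .$$
As $\mathcal J$ is linear, $\mathcal L\mathcal J=-\omega\,(r^2)^\top Ar^2\le0$.

Suppose three of the $r_a$ are distinct, and evaluate at $m_\infty>0$. Then $r^2$ is not affine in $r$, so $(r^2)^\top Ar^2>0$ by (B.7). Some $r_a$ lies in $(0,1)$, so $T\ne I$. Because $T\sqrt\mu=\sqrt\mu$ and $e\perp\sqrt\mu$, the vector $e$ is an eigenvector of $T$ with eigenvalue below one. Thus $\omega>0$, and the decrease is strict. ∎

## D Arbitrary Dynamics

We prove Theorem 3. Let $x_n=\frac1K\sum_g\pi_n(c\mid s_0,N,g)$, and let $q_n$ be the outcome distribution under $\pi_n$. Then $q_n(g)\ge x_n/K$. Put
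$$\chi_n=\sum_g\frac{(q_n(g)-1/K)^2}{q_n(g)}=\sum_g\frac1{K^2q_n(g)}-1 .$$
Let $\tau$ be the first $n$ with $x_n<x_0/2$, and let $\sigma\ge\tau$ be the first $n$ with $x_n<x_0/4$. Write $L=\lfloor tB\rfloor$. A subscript $n$ on $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on the history up to $\pi_n$. All $o(1)$ terms refer to $B\to\infty$ and are uniform in $n$ and in the history.

**Step 1: the total mismatch is bounded.** Let $n<\sigma$, and let $B_g$ count the episodes with outcome $g$. Except with probability exponentially small in $B$, all $B_g\ge Bq_n(g)/2$. Given these totals, the numbers $\pi_{n+1}(c\mid s_0,N,g)$ are independent binomial proportions with means $x_n/(Kq_n(g))$. Hence, up to exponentially small errors,
$$\mathbb E_nx_{n+1}=x_n(1+\chi_n),\qquad\operatorname{Var}_nx_{n+1}\le\frac{1+\chi_n}{2B}.$$
Since $x_n\le1$, summing the first relation gives
$$\mathbb E\sum_{n\le L,\ n<\sigma}x_n\chi_n\le1+o(1).\tag{D.1}$$
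So the martingale part of $x_{n\wedge\sigma}$ has variance at most $t/2+o(1)$ at time $L$. Its predictable part is at least $-o(1)$ throughout. Kolmogorov's inequality gives
$$\mathbb P(\tau\le L)\le2t/x_0^2+o(1).\tag{D.2}$$

**Step 2: an obedient agent produces mismatch.** We claim that if $n<\tau$ and $\chi_n\le B^{-1/2}$, then
$$B\,\mathbb E_n\big[x_{n+1}\chi_{n+1}\mathbf 1\{n+1<\sigma\}\big]\ \ge\ (K-1)\,x_n^2\,\mathbb E_nj_{n+1}^2-o(1).\tag{D.3}$$

Condition further on which episodes start with $c$, and on all the other episodes in full. Let $B_c$ be the number of the former. Let $B_g'$ count those of the latter that have outcome $g$. With probability $1-o(1)$,
$$B_c=B(x_n+o(1)),\qquad D_g:=B_g'+B_c/K=\frac BK(1+o(1)).$$
Fix such data.

The die produces outcome $g$ in $B_c/K+\zeta_g$ episodes, where
$$\mathbb E\,\zeta=0,\qquad\mathbb E\,\zeta\zeta^\top=\frac{B_c}K\,\Pi,\qquad\Pi=I-\frac1K\mathbf 1\mathbf 1^\top .$$
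We restrict to the event $|\zeta|\le B^{3/5}$, which fails with probability smaller than any power of $1/B$. On this event,
$$1-\pi_{n+1}(c\mid s_0,N,g)=\frac{B_g'}{D_g+\zeta_g}.$$
In particular $x_{n+1}=x_n+o(1)$, so $n+1<\sigma$.

Let $R_g$ be the outcome law under $\pi_{n+1}$ and command $g$, given that the first action is not $c$. Take $R_g=\mu$ if $B_g'=0$. Die episodes share no decision state with the others except $s_0$, which is not re-entered. They also do not affect the relative weights of the other actions at $s_0$. So $R_g$ is determined by the data we have fixed.

Let $G$ be the matrix with columns $G_g=(B_g'/D_g)(R_g-\mu)$. The outcome law under command $g$ is $\mu+G_gD_g/(D_g+\zeta_g)$. Therefore
$$e:=q_{n+1}-\mu=\frac{G\mathbf 1}K-\frac{G\zeta}B+o\Big(\frac{|\zeta|}B\Big),\qquad(K-1)j_{n+1}=\operatorname{tr}G+o(1).$$
The columns of $G$ sum to zero, so $\operatorname{tr}G=\langle G\Pi,\Pi\rangle_F$. By Cauchy–Schwarz, $(\operatorname{tr}G)^2\le(K-1)\|G\Pi\|_F^2$. The remainder in $e$ has $L^2$ norm $o(B^{-1/2})$, so
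$$\mathbb E|e|^2\ \ge\ \frac{B_c}{KB^2}\|G\Pi\|_F^2-o(1/B)\ \ge\ \frac{x_n(\operatorname{tr}G)^2}{K(K-1)B}-o(1/B).$$

We also have $\chi_{n+1}\ge K|e|^2/(1+K|e|)$. There are two cases.

- If $|G\mathbf 1|>B^{-1/3}$, then $|e|\ge B^{-1/3}/(2K)$ for large $B$. So $B\chi_{n+1}$ exceeds any fixed constant.
- Otherwise $|e|=o(1)$, and $\chi_{n+1}\ge(1-o(1))K|e|^2$.

In both cases $B\,\mathbb E\chi_{n+1}\ge x_n(\operatorname{tr}G)^2/(K-1)-o(1)$. Multiplying by $x_{n+1}=x_n+o(1)$ and averaging over the fixed data proves (D.3).

**Step 3: summation.** By (D.1), the expected number of $n<\tau\wedge L$ with $\chi_n>B^{-1/2}$ is $O(\sqrt B)$. For the other $n<\tau\wedge L$, we sum (D.3) and apply (D.1). Since $j_n^2\le1$,
$$(K-1)\frac{x_0^2}4\ \mathbb E\sum_{n<\tau\wedge L}j_{n+1}^2\le B+o(B).$$
The remaining terms of $\sum_{n=1}^L\mathbb E j_n^2$ contribute at most $L\,\mathbb P(\tau\le L)$. Dividing by $L$ and using (D.2) gives the stated bound.

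**The exact recursion.** Suppose $q_n$ is uniform and $x_n=x_0$. Bayes' rule gives $\pi_{n+1}(c\mid s_0,N,g)=x_0$ for every $g$.

Every other action in the support begins a segment of positive probability that ends in $g$. By determinism, the rest of this segment supplies data for the next state and remaining horizon. By induction on the horizon, episodes that avoid the die always succeed. Hence $q_{n+1}$ is uniform and $J(\pi_{n+1})=1-x_0+x_0/K$, that is, $j_{n+1}=1-x_0$. ∎

## E Notes on Demonstration

For the unperturbed kernel, each of the $K$ ordinary actions has weight $(1-x)/K$ on $\mathcal P$. Thus
$$T=\kappa^2(1-x)\,\Pi+\frac1K\mathbf 1\mathbf 1^\top,$$
which gives (5.1).

**Proof of Corollary 1.** For nearby kernels, the outcome laws of the $K$ ordinary actions still form a basis. Let $w$ and $z$ be the coordinates in this basis of $\mu$ and of the die's outcome law. Both tend to $(1/K,\dots,1/K)$ as the perturbation vanishes. The polytope $\mathcal P$ is the segment
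$$m_c=x,\qquad m_g=w_g-xz_g,\qquad0\le x\le x^*:=\min_gw_g/z_g .$$
Assumption 1 holds when the minimum is attained by a single $g$, which is an open and dense condition.

Let $\tilde\Delta(x)$ be the determinant for the perturbed kernel. On the segment, (4.1) becomes
$$dx=-\tfrac12A_{cc}\,(\log\tilde\Delta)'(x)\,dt+\sqrt{A_{cc}}\,dW .$$
By Itô's formula, $\int_0^{x}\tilde\Delta$ is a bounded martingale. By Theorem 2(a), the process is absorbed at an endpoint. So it ends at $x^*$ with probability
$$\int_0^{m_\infty(c)}\tilde\Delta\ \Big/\int_0^{x^*}\tilde\Delta .\tag{E.1}$$

Now let the perturbation vanish. Then $x^*\to1$, and the polynomials $\tilde\Delta$ and $\mathcal J$ converge to those in (5.1). The point $\tilde m\in\mathcal P$ with $x=x_0$ tends to $m_0$. Lemma 2(b) gives $\mathrm{KL}(\tilde m\|m_\infty)\le\mathrm{KL}(\tilde m\|m_0)\to0$, so $m_\infty\to m_0$.

Hence the exact limiting objective tends to $\mathcal J(x_0)$, the objective at $x^*$ tends to $1/K$, and (E.1) tends to $P_K$. Theorem 1 now gives the claim for all large $t$.

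Finally, Theorem 2(b) bounds the probability of ending at $x=0$ by $\tilde\Delta(m_\infty(c))/\tilde\Delta(0)$. In the limit,
$$1-P_K\le\frac{\Delta(x_0)}{\Delta(0)}=\Big((1-x_0)\Big(1+\frac{\kappa^2x_0}{2-\kappa^2}\Big)\Big)^{K-1}\le(1-x_0^2)^{K-1}.\qquad∎$$
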